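# Learning Ordered Bayesian Networks Without Error Propagation: Polynomial Time for Monotone Tables, Noisy Parity for the Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to learn a binary Bayesian network from samples when a variable ordering is given, each node has at most $d$ parents, and all table entries lie in $[\alpha,1-\alpha]$. We assume no faithfulness, no bound on the out-degree and no minimum arc strength. For monotone tables, an algorithm called *SRD* learns every table to accuracy $\varepsilon$ in time $\tilde O(n^2\alpha^{-O(d)}\varepsilon^{-4})$, from a number of samples logarithmic in $n$. For arbitrary tables, a variant reduces the problem to learning sparse parities with noise under the uniform distribution. This gives time $n^{0.8d+O(1)}$ for fixed $d$, $\alpha$ and $\varepsilon$. It also shows that an exponent independent of $d$ is possible if and only if it is possible for sparse parities. Both algorithms reweight the data by the part of the network already learned, in such a way that its errors do not accumulate. We prove that conditional independence tests with small conditioning sets cannot match the polynomial time result.

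## 1 Introduction

In diagnosis, classification and forecasting, the order in which the variables arise is often known while their direct dependences are not. Learning a Bayesian network then means finding the parents of each variable among its predecessors. With $n$ variables and at most $d$ parents each, trying all parent sets takes about $n^{d+1}$ steps.

Lee, Yang and Park [1] proposed to avoid this search by using the network built so far. Their algorithm *SCD* decides each arc $X\to Y$ with one conditional independence (CI) test, given the current Markov blanket of $X$. Two obstacles keep this from being a polynomial time algorithm on data.

First, the tests may need exponentially many samples. If $X_2,\dots,X_n$ are independent noisy copies of $X_1$, the blanket $X_2,\dots,X_{n-1}$ almost determines $X_1$. The conditional mutual information of $X_1$ and $X_n$ is then $e^{-\Omega(n)}$, although $d=1$. Second, an arc missed early can spoil later tests. This effect was named *error propagation* and measured in [1].

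We remove both obstacles.

- Networks with monotone tables can be learned in time polynomial in $n$, $\alpha^{-d}$ and $1/\varepsilon$ (Theorem 2). For constant $\alpha$ and $\varepsilon$, this is polynomial in the size $n2^d$ of the network.
- For arbitrary tables, noisy parity is the only obstacle. The optimal exponents of exact structure learning and of sparse noisy parity differ by at most one, and exhaustive search is not optimal (Theorem 3 and Corollary 1).
- Even for monotone and faithful networks, an algorithm based on CI tests must make $n^{\Omega(d)}$ tests or condition on more than $n^{0.49}$ variables (Theorem 5).

## 2 Bayesian Networks

A Bayesian network [2] writes a distribution as a product of conditional probability tables along a directed acyclic graph. Given an ordering, score-based algorithms choose parents greedily [3] or exhaustively [4]. Constraint-based algorithms [5,6,7] search over conditioning sets or allow large ones. Few samples suffice if exhaustive search is allowed [8]. Faster algorithms with guarantees need further conditions on the joint distribution [9,10], or bounded degree and random perturbation [11]. To our knowledge, nothing faster than exhaustive search was known in our setting, even for monotone tables.

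Noisy parities are a standard source of hardness for graphical models [12]. Reductions in the other direction are known for functions of uniform inputs [13] and for junta distributions [14]. Sparse parities can be learned faster than by exhaustive search [15,16].

We use several earlier ideas. Edges were tested by inverse probability weighting in [17]. Bello and Honorio [18] find arcs by intervening on the parents already found, using real experiments and faithfulness. Theorem 1 is an instance of double robustness, which goes back to [19]. Our products $\xi_T$ below are rescaled versions of the Fourier basis of [20], where it is used with membership queries.

The variables $X_1,\dots,X_n\in\{0,1\}$ are numbered by the ordering. The *table* of node $i$ is $f_i(x)=P(X_i=1\mid X_{<i}=x)$, and $\Pi_i$ is the set of coordinates on which $f_i$ depends. We always assume
$$|\Pi_i|\le d,\qquad \alpha\le f_i\le 1-\alpha,$$
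where $d\ge1$ and $0<\alpha\le 1/2$ are known.

Let $\partial_jg=g|_{x_j=1}-g|_{x_j=0}$, and let $\|\cdot\|$ be the maximum norm. The *strength* of an arc $j\to i$ is $\|\partial_jf_i\|$. A table is *monotone* if each $\partial_jf_i$ is everywhere nonnegative or everywhere nonpositive. The signs are unknown and may differ between parents. This covers noisy-OR, logistic and noisy threshold tables, and signed qualitative networks [21]. Paths may cancel, so monotone networks need not be faithful.

To *learn to accuracy* $\varepsilon$ is to output tables $h_i$ with $\|h_i-f_i\|\le\varepsilon$, each depending on at most $d$ predecessors and taking values in $[\alpha,1-\alpha]$. The Kullback–Leibler divergence between the true and learned networks is then at most $n\varepsilon^2/(\alpha(1-\alpha))$.

We report the arc $j\to i$ when $\|\partial_jh_i\|>2\varepsilon$. Every reported arc is true, and every arc of strength above $4\varepsilon$ is reported. If all strengths are at least $\gamma$, accuracy $\gamma/5$ therefore gives the exact structure.

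Time counts arithmetic operations, and drawing a sample costs $n$. The symbol $\tilde O$ hides logarithmic factors.

## 3 Sequential Reweighted Discovery

This section presents *SRD* (Sequential Reweighted Discovery) for monotone tables and then a variant for arbitrary tables. They differ only in how they propose candidate parents.

### 3.1 SRD Algorithm

Define the weights
$$w_{t,1}=\frac{X_t}{f_t(X)},\qquad w_{t,0}=\frac{1-X_t}{1-f_t(X)},\qquad \xi_t=w_{t,1}-w_{t,0}.$$
For sets $Q,T$ and an assignment $x\in\{0,1\}^n$, put $W_{Q,x}=\prod_{t\in Q}w_{t,x_t}$ and $\xi_T=\prod_{t\in T}\xi_t$. Weighting by $W_{Q,x}$ simulates the intervention that sets $X_Q$ to $x_Q$, because
$$E[\,w_{t,a}\,g(X_{\le t})\mid X_{<t}]=g(X_{<t},a).\tag{1}$$
We use two consequences throughout.

**(P1)** If $G$ depends only on $X_{\le j}$, then $E[GW_{Q,x}]$ is unchanged when nodes later than $j$ are added to $Q$ or removed from it. This follows by applying (1) from the last node backwards. In particular, $EW_{Q,x}=1$.

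**(P2)** We have $0\le\alpha w_{t,a}\le\mathbf 1\{X_t=a\}$ and $|\xi_t|=w_{t,0}+w_{t,1}\le1/\alpha$. With (P1), every configuration of $m$ variables has probability at least $\alpha^m$.

Fix a node $i$ and write $Y=X_i$, $f=f_i$ and $\Pi=\Pi_i$. For disjoint sets $Q,T$ of predecessors, let
$$c(Q,x,T)=E[f\,W_{Q,x}\,\xi_T].$$
If $Q$ is the set of parents later than $j$, then $c(Q,x,\{j\})$ is an average of $\partial_jf$. For a monotone table it vanishes for all $x$ exactly when $j\notin\Pi$. With exact probabilities, a backward sweep would thus find $\Pi$ with one test per pair.

With data there are two difficulties. The weights must be computed from learned tables. Also, a parent too weak to detect still passes on the effects of non-parents.

We treat the weights first. Let $\hat W$ and $\hat\xi$ be computed from the learned tables $h_t$, $t<i$. Let $h$ be a provisional table for $Y$ that depends on a set $H$, and define
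$$\hat c(Q,x,T)=E[(Y-h)\,\hat W_{Q,x}\,\hat\xi_T].$$
The error of this quantity is controlled by the *product* of the earlier error and the current one.

**Theorem 1.** *Suppose $\|h_t-f_t\|\le\delta\le\alpha/(2d)$ for all $t<i$, and $\|h-f\|\le\rho$. If $H\subseteq Q$, $T\ne\emptyset$ and $|Q\cup T|\le2d$, then*
$$|\hat c(Q,x,T)-c(Q,x,T)|\le 2^{|T|+2}\,d\,\delta\rho/\alpha .$$

*Proof.* Expand $\xi_T$ as a signed sum of the $2^{|T|}$ weights $W_{T,z}$. Since $H\subseteq Q$, we have $E[hW_{Q,x}W_{T,z}]=h(x)$ for every $z$. The signs sum to zero, so $c=E[(f-h)W_{Q,x}\xi_T]$. Conditioning on $X_{<i}$ gives $\hat c=E[(f-h)\hat W_{Q,x}\hat\xi_T]$.

Each estimated weight is the true weight times a factor within $\delta/\alpha$ of 1. A product of at most $2d$ such factors is within $(1+\delta/\alpha)^{2d}-1\le4d\delta/\alpha$ of 1. Each $W_{Q,x}W_{T,z}$ is nonnegative with mean 1. Hence each of the $2^{|T|}$ terms changes by at most $4d\delta\rho/\alpha$. □

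Algorithm 1 exploits this by halving $\rho$ repeatedly. In a round with error bound $\rho$, it uses
$$\sigma=\frac{\alpha^d\rho}{4d},\qquad L_m=(\alpha/8)^{d-m}\alpha^d\sigma\quad(0\le m\le d).$$
Its test statistic $D(j,Q)$ is the maximum over $x$ of the absolute sample mean of $(Y-h)\hat W_{Q,x}\hat\xi_j$. The rising thresholds $L_m$ will absorb the effects of weak parents.

A *grid table* depends on at most $d$ predecessors and takes values in $\{\alpha,\alpha+\eta,\alpha+2\eta,\dots\}\cap[\alpha,1-\alpha]$. On a given set of variables, the grid table of least squared error is found by rounding the cell means.

**Algorithm 1.** *SRD*

```
Input:  variable ordering, data, accuracy ε, grid step η
Output: tables h_1, ..., h_n
for i = 1 to n do
    h ⇐ the constant α;  H ⇐ ∅;  ρ ⇐ 1
    while ρ > ε do
        List ⇐ Candidates(i, h, H, ρ)
        (h, H) ⇐ a grid table h on a set H with least sample mean of (X_i − h)²,
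                 over all H ⊆ Q with Q in List and |H| ≤ d
        ρ ⇐ ρ/2
    end while
    h_i ⇐ h
end for

Candidates(i, h, H, ρ):
for all M ⊆ {1, ..., d} do
    Q ⇐ H
    for j = i−1 down to 1 with j ∉ H do
        if M ≠ ∅ and D(j, Q) ≥ L_{min M} / 2 then
            add j to Q and delete min M from M
    end for
    put Q in the returned list
end for
```

Call a set $Q$ *sufficient* if every parent outside $Q$ has strength at most $\sigma$.

**Lemma 1.** *Let $\eta\le\alpha^d\rho/12$. Suppose the sample mean of $(Y-g)^2$ is within $\eta^2$ of its expectation for every grid table $g$. If the list contains a sufficient set, then the new table $h'$ satisfies $\|h'-f\|\le\rho/2$.*

*Proof.* Take $f$, set the parents outside the sufficient set to 0, and round to the grid. This gives a competing table $g$ with $\|g-f\|\le d\sigma+\eta$. For every table $g'$ we have $E(Y-g')^2=E(Y-f)^2+E(f-g')^2$. Therefore
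$$E(h'-f)^2\le(d\sigma+\eta)^2+2\eta^2\le(d\sigma+3\eta)^2\le(\alpha^d\rho/2)^2 .$$
The function $h'-f$ depends on at most $2d$ variables. By (P2), $\alpha^{2d}\|h'-f\|^2\le E(h'-f)^2$. □

**Theorem 2.** *Let $0<\varepsilon,\zeta\le1/2$. If all tables are monotone, SRD learns the network to accuracy $\varepsilon$ with probability at least $1-\zeta$. It uses*
$$N=\alpha^{-O(d)}\varepsilon^{-4}\log\frac{n}{\varepsilon\zeta}$$
*samples and time $n^2\alpha^{-O(d)}N\log(1/\varepsilon)$. The implied constants are absolute.*

*Proof.* Put
$$\delta_0=\frac{\alpha^{3d+1}}{8^{d+2}d^2}.$$
We may assume $\varepsilon\le\delta_0$, at the cost of a factor $\alpha^{-O(d)}$. Take $\eta=\delta_0\varepsilon$.

*1. Sampling.* Every sample mean in the algorithm is the mean of a function bounded by $\alpha^{-2d}$. That function is specified by at most $2d+1$ nodes, $2d$ bits and $2d+1$ grid tables. The logarithm of the number of such functions is $O(d^2\log(2n)+d2^d\log(1/\eta))$. By Hoeffding's inequality, with probability $1-\zeta$, the stated $N$ makes all these means accurate to within $\eta^2$. Assume this event from now on.

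Each round makes at most $2^dn$ tests, each involving at most $4^d$ means, and fits at most $8^d$ tables. This gives the time bound.

We use induction over nodes and rounds. Suppose the earlier tables have error at most $\delta_0$, and $\|h-f\|\le\rho$ with $\rho>\varepsilon$. By Lemma 1, it is enough to show that the list contains a sufficient set. Theorem 1 gives
$$\Big|D(j,Q)-\max_x|c(Q,x,\{j\})|\Big|\le\frac{8d\delta_0\rho}{\alpha}+\eta^2\le L_0 .\tag{2}$$

*2. Strong and weak parents.* Let $p_1>\dots>p_u$ be the elements of $\Pi\setminus H$, and put $p_0=i$. Let $f^x_l$ be $f$ with the coordinates in $H\cup\{p_1,\dots,p_l\}$ fixed according to $x$. Define
$$G^x_l=|\partial_{p_l}f^x_{l-1}|,\qquad \kappa_l=\max_xE[W_{H,x}G^x_l].$$
The function $G_l^x$ depends only on the variables $p_{l+1},\dots,p_u$. Call $p_l$ *strong* if $\kappa_l\ge L_l$, and *weak* otherwise.

Choose $x$ to maximize $|\partial_{p_l}f|$. By (P1) and (P2), the event that the variables $p_{l+1},\dots,p_u$ agree with $x$ has mass at least $\alpha^d$ under the weight $W_{H,x}$. Hence $\|\partial_{p_l}f\|\le\alpha^{-d}\kappa_l$. A weak parent therefore has strength at most $\alpha^{-d}L_d=\sigma$. So $H$ together with the strong parents is sufficient.

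*3. The value of a test.* Let $1\le m\le u$, $p_m\le j<p_{m-1}$ and $j\notin H$. Let $Q$ consist of $H$ and the strong parents among $p_1,\dots,p_{m-1}$. We claim that
$$\big|D(j,Q)-\kappa_m\mathbf 1\{j=p_m\}\big|<L_m/4.\tag{3}$$

Wherever $W_{Q,x}\ne0$, we have
$$f=f^x_{m-1}+\sum_{l=1}^{m-1}(f^x_{l-1}-f^x_l).$$
The first term depends only on $X_{\le j}$. By (P1) and (1), it contributes $E[W_{H,x}\,\partial_jf^x_{m-1}]$ to $c(Q,x,\{j\})$. This is zero if $j\ne p_m$. If $j=p_m$, monotonicity makes its absolute value equal to $E[W_{H,x}G^x_m]$, whose maximum over $x$ is $\kappa_m$.

If $p_l$ is strong, the $l$-th term of the sum vanishes wherever $W_{Q,x}\neq0$, because $p_l\in Q$.

If $p_l$ is weak, the $l$-th term is at most $G^x_l$ in absolute value. Bound $|\xi_j|$ by $1/\alpha$. Do the same for the weights of the at most $m-1-l$ nodes of $Q\setminus H$ that precede $p_l$. The other weights from $Q\setminus H$ can then be removed by (P1). The term therefore contributes at most
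$$\alpha^{-(m-l)}\kappa_l\le\alpha^{-(m-l)}L_l=8^{-(m-l)}L_m .$$
These contributions sum to at most $L_m/7$. The error in (2) is at most $L_0\le L_m/16$. This proves (3).

*4. The right sweep.* Consider the sweep in which $M$ starts as the set of indices of the strong parents. Suppose it has accepted exactly the strong parents so far, and the next strong parent is $p_{m^*}$. The current threshold is $L_{m^*}/2$, and (3) applies with some $m\le m^*$ at each position down to $p_{m^*}$. There are three cases.

1. A non-parent has $D<L_m/4\le L_{m^*}/4$ and is rejected.
2. A weak parent $p_m$ has $m<m^*$. Then $D<5L_m/4\le5L_{m^*}/64$, and it is rejected.
3. The parent $p_{m^*}$ has $D>3L_{m^*}/4$ and is accepted.

After the last strong parent, $M$ is empty and nothing more is accepted. This sweep thus returns the sufficient set of step 2.

Every round therefore halves the error bound. The final table has error at most $\varepsilon\le\delta_0$, which completes the induction. □

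### 3.2 Variant Algorithm

Without monotonicity, the average of $\partial_jf$ can vanish for every parent, so we must look for larger sets $T$. In this subsection $d$ and $\alpha$ are fixed, and implied constants may depend on them.

In the *$d$-sparse parity problem with bias $\beta$*, an example is a pair $(Z,B)$. The vector $Z$ is uniform on $\{\pm1\}^n$, and $B$ equals $Z_T=\prod_{t\in T}Z_t$ times an independent random sign whose unknown mean is at least $\beta$. The task is to find the set $T$, where $1\le|T|\le d$, with probability at least $2/3$.

Let $R(n,\beta)\ge n$ be the running time of any algorithm for this problem. We may take $R$ nonincreasing in $\beta$. Fix an even integer $r\ge2$, on which constants may also depend. Let $k$ be the least even integer with $k\ge\max(d,4)$, and let $\omega<2.38$ be an achievable exponent of matrix multiplication. Put
$$\Lambda(b)=\min\{R(n,b^r)^{1+2/r},\ n^{\omega k/3}\}.$$

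The first lemma shows that missing parents always give a large coefficient.

**Lemma 2.** *There are constants $K_0\le K_1\le\cdots$ with the following property. If $g$ is a function of $X_U$ and $U\cap Q=\emptyset$, then $\|g\|\le K_{|U|}\,a(g)$, where*
$$a(g)=\max_{T\subseteq U}|E[g\,W_{Q,x}\,\xi_T]|.$$

*Proof.* Take $K_0=1$. For $|U|=u\ge1$, let $t=\max U$ and $K=K_{u-1}$. Write $g=g_0+X_tg_1$, where $g_0$ and $g_1$ are functions of $X_{U\setminus\{t\}}$.

For $T\subseteq U\setminus\{t\}$, (P1) and (1) give $E[gW_{Q,x}\xi_T\xi_t]=E[g_1W_{Q,x}\xi_T]$. By induction, $\|g_1\|\le Ka(g)$.

Since $E[W_{Q,x}|\xi_T|]=2^{|T|}$, we get $a(g_0)\le a(g)+2^{u-1}\|g_1\|$. Applying the induction hypothesis to $g_0$ shows that $K_u=K(2+2^{u-1}K)$ works. □

The second lemma finds large coefficients when the inputs have a small collision probability. Its first method starts from the random projection of [13], which loses a power of the solver's sample size. Adding $r$ examples together reduces that loss to $R^{2/r}$. Its second method adapts the aggregation of [15,16].

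**Lemma 3.** *Let $(Z,B)\in\{\pm1\}^m\times\{\pm1\}$, with $m\le n$, be samplable in time $O(n)$, and suppose $2^m\sum_zP(Z=z)^2\le3$. Among sets with $1\le|T|\le d$, one can list all those with $|E[BZ_T]|\ge b$ and none with $|E[BZ_T]|<b/2$. This takes time $\tilde O(b^{-4}\Lambda(b))$, with polylogarithmic dependence on the inverse failure probability.*

*Proof.* By Parseval's identity, $\sum_TE[BZ_T]^2\le3$, so at most $3/b^2$ sets must be found. Fix one of them, $T^*$. We give two ways to produce candidates that include $T^*$. The candidates are then checked on $\tilde O(b^{-2})$ fresh samples.

*1. Using the parity algorithm.* Regard $(Z,B)$ as a vector $V\in\mathbb F_2^{m+1}$, and put $\phi(v)=E(-1)^{v\cdot V}$. Then
$$\sum_v\phi(v)^2=2^{m+1}\sum_yP(V=y)^2\le6.$$
Let $v^*$ correspond to $BZ_{T^*}$. Write $R=R(n,b^r)$, and let $2^s$ be the least power of two that is at least $12(4R)^{2/r}$.

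In one trial, choose a uniform matrix $\Gamma\in\mathbb F_2^{s\times(m+1)}$. Generate each example as
$$V_1+\dots+V_r+\Gamma^{\top}y,$$
with independent copies $V_1,\dots,V_r$ of $V$ and a fresh uniform $y\in\mathbb F_2^s$. The Fourier coefficient of this example at $v$ is $\phi(v)^r\mathbf 1\{\Gamma v=0\}$.

With probability $2^{-s}$ we have $\Gamma v^*=0$. Given this, every other nonzero $v$ lies in the kernel with probability $2^{-s}$. By Markov's inequality, with conditional probability at least $1/2$,
$$J=\sum_{v\ne0,v^*;\ \Gamma v=0}\phi(v)^2\le12\cdot2^{-s}\le(4R)^{-2/r}.$$

In that case, the density of an example with respect to the uniform measure is within $J^{r/2}\le1/(4R)$ in $L^2$ of the density $y'\mapsto1+\phi(v^*)^r(-1)^{v^*\cdot y'}$. The latter is exactly a noisy parity on $T^*$ with bias at least $b^r$. Over at most $R$ examples, the total variation distance is at most $1/8$.

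Pad the inputs to length $n$ with uniform bits, and run the parity algorithm for $R$ steps. It returns $T^*$ with probability at least $2/3-1/8>1/2$. A trial thus costs $\tilde O(R)$ and succeeds with probability at least $2^{-s-2}$. So $\tilde O(R^{2/r})$ trials suffice.

*2. Using matrix multiplication.* Guess $|T^*|$. Append $k-|T^*|$ fresh uniform bits to $Z$ and multiply $B$ by their product, so that we may assume $|T^*|=k$. Color the coordinates randomly with $k$ colors. With constant probability, $T^*$ receives all colors. Split each color class into $O(n^{2/3})$ groups of size $O(n^{1/3})$.

Choose random signs $\lambda_t$, and put $S_g=\sum_{t\in g}\lambda_tZ_t$ for each group $g$. A *cell* $C$ is a choice of one group of each color. The sets of the cell are those that take one coordinate from each of its groups. Define
$$\mu_C=E\Big[B\prod_{g\in C}S_g\Big]=\sum_{T\text{ a set of }C}\lambda_T\,E[BZ_T].$$

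For the cell of $T^*$, averaging $\lambda_{T^*}\mu_C$ over the signs on $T^*$ gives $E[BZ_{T^*}]$. Hence $|\mu_C|\ge b$ with probability at least $2^{-k}$. The expectation of $\sum_C\mu_C^2$ over the signs is at most 3. So with probability at least $2^{-k-1}$, the cell of $T^*$ has $|\mu_C|\ge b$ and also $\sum_C\mu_C^2\le6\cdot2^k$.

For uniform inputs, the sums $S_g$ in a cell are independent and $ES_g^4\le3|g|^2$. The density of $Z$ has $L^2$ norm at most $\sqrt3$. By the Cauchy–Schwarz inequality, $E\prod_{g\in C}S_g^2=O(n^{k/3})$ for every choice of signs. Medians of $O(\log n)$ averages, each over $O(n^{k/3}b^{-2})$ samples, therefore estimate all $\mu_C$ to within $b/4$ with high probability.

Index rows by the first $k/2$ groups of a cell and columns by the others. One batch of averages is then a sum of $O(b^{-2})$ products of square matrices of side $O(n^{k/3})$. It costs $O(n^{\omega k/3}b^{-2})$.

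In a successful trial, only $O(b^{-2})$ cells have estimates of absolute value at least $3b/4$, and we abandon trials with more. Their $O(n^{k/3}b^{-2})$ sets, with the appended bits removed, are the candidates. A trial succeeds with constant probability, so logarithmically many trials suffice. □

It remains to turn the dependent variables of the network into inputs of this kind. Given $Q$, $x$ and a sample $X$, draw conditionally independent signs with
$$E[Z_t\mid X]=\alpha\hat\xi_t\quad(t<i,\ t\notin Q),\qquad E[B\mid X]=\alpha^{2d}(Y-h)\hat W_{Q,x}.\tag{4}$$
These means lie in $[-1,1]$ when $|Q|\le2d$. The variant is Algorithm 1 with the following candidate procedure. It uses fresh samples for every estimate.

**Algorithm 2.** *SRD-Parity*

```
Candidates(i, h, H, ρ):
b ⇐ α^{3d} σ / (4 K_d)
level 0 consists of the set H
for l = 0 to d−1 do
    for all Q in level l and all assignments x to Q do
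        apply Lemma 3 with threshold b to the pair (Z, B) of (4)
        for every listed T and every t in T, put Q ∪ {t} in level l+1
    end for
end for
return the sets of all levels
```

**Theorem 3.** *There is a constant $c_0=c_0(d,\alpha)>0$ such that, for arbitrary tables and with probability at least $2/3$:*

1. *For any $\varepsilon\le n^{-1/2}$, the network can be learned to accuracy $\varepsilon$ in time $\tilde O(n\,\varepsilon^{-4}\Lambda(c_0\varepsilon))$.*
2. *If all arcs have strength at least $\gamma$, the exact structure can be found in time $\tilde O(n\,\gamma^{-4}\Lambda(c_0\gamma))$.*

*Proof.* Put $\delta_1=\alpha^{d+1}/(2^{d+6}d^2K_d)$. Consider a round in which $\|h-f\|\le\rho$ and the earlier tables have error at most
$$\delta=\min\{\delta_1,\ 1/(2\sqrt n)\}.$$

*1. Lemma 3 applies.* We have
$$|E[\alpha\hat\xi_t\mid X_{<t}]|=\alpha\left|\frac{f_t}{h_t}-\frac{1-f_t}{1-h_t}\right|\le2\delta .$$
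The signs $Z_{<t}$ are determined by $X_{<t}$ and independent coins, so $|E[Z_t\mid Z_{<t}]|\le2\delta$. Two independent copies of $Z$ that agree before $t$ thus agree at $t$ with probability at most $(1+4\delta^2)/2$. If $Z$ has $m$ coordinates, then
$$2^m\sum_zP(Z=z)^2\le(1+4\delta^2)^m<3.$$

*2. The list has constant size.* By (4), $|E[B\mid X_{<i},Z]|\le\rho$. Parseval's identity gives
$$\sum_TE[BZ_T]^2=2^m\sum_zE[B\mathbf 1\{Z=z\}]^2\le3\rho^2 .$$
Each call therefore lists at most $12\rho^2/b^2$ sets. This is a constant, because $b$ is a constant multiple of $\rho$.

*3. The list contains a sufficient set.* Suppose $H\subseteq Q\subseteq H\cup\Pi$ and $Q$ is not sufficient. For some $x$, fixing $X_Q=x_Q$ in $f$ gives a function $g$ of $X_{\Pi\setminus Q}$ that takes two values more than $\sigma$ apart.

The function $g-E[gW_{Q,x}]$ has norm above $\sigma/2$. Its coefficient in Lemma 2 is zero for $T=\emptyset$, and equals $c(Q,x,T)$ otherwise. Hence some nonempty $T\subseteq\Pi\setminus Q$ has $|c(Q,x,T)|\ge\sigma/(2K_d)$.

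By Theorem 1 and the choice of $\delta_1$, we get $|\hat c(Q,x,T)|\ge\sigma/(4K_d)$. Therefore
$$|E[BZ_T]|=\alpha^{2d+|T|}\,|\hat c(Q,x,T)|\ge b.$$
So $T$ is listed, and the next level contains $Q$ with one more true parent. A sufficient set is reached within $d$ levels.

*4. The whole run.* Take the grid step to be $\alpha^d/12$ times the target accuracy. By Lemma 1, every round halves the error bound. There are $\tilde O(n)$ rounds, so a union bound over their failure probabilities costs only logarithmic factors.

For the first statement, use target accuracy $\delta_1\varepsilon$. This is at most $\delta$, so the hypothesis on the earlier tables is maintained. In every round $b\ge c_0\varepsilon$, and the fit needs $\tilde O(\varepsilon^{-4})$ samples.

For the second statement, use target accuracy $\gamma/5$, so that $b\ge c_0\gamma$. After finishing a node, read off its exact parents. Then re-estimate its table to accuracy $\delta$ by counting, and clip the entries to $[\alpha,1-\alpha]$. One separate sample of size $O(n\log n)$ serves all nodes. Its cost $\tilde O(n^2)$ is within the bound, since $\Lambda\ge n$. □

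Since $\omega/3<0.8$, every network can be learned to any accuracy $\varepsilon$ in time $n^{0.8d+O(1)}\,\tilde O(\varepsilon^{-4})$, where the constant in the exponent is absolute. For even $d\ge4$ and constant $\gamma$, the exact structure is found in time $O(n^{0.8d+1})$.

## 4 Analytical Results

We now compare the algorithms with what other methods can achieve. The comparison rests on two families of hard networks rather than on experiments.

### 4.1 Hard Networks

The first family is the standard embedding of a parity. It gives a converse to Theorem 3.

**Theorem 4.** *Suppose the exact structure can be learned in time $\tau$ when the in-degree is at most $d$, $\alpha=1/4$, and all strengths are at least $\beta/2$. Then the $(d+1)$-sparse parity problem with bias $\beta$ can be solved in time $\tilde O(\tau+n/\beta^2)$.*

*Proof.* Sets of size one can be tested directly, so assume $|T|\ge2$. Let $\beta'\ge\beta$ be the true bias. Flip each label with probability $1/4$, and keep the examples whose label is then $+1$. Each example is kept with probability $1/2$, and the kept inputs have density $1+(\beta'/2)Z_T$.

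This is a network in the given ordering. Its only arcs lead from the other elements of $T$ to $\max T$. They have strength $\beta'/2$, and all table entries lie in $[1/4,3/4]$. The structure therefore reveals $T$. Candidates can be checked on fresh examples, so repetition gives the required success probability. □

Let $e(d)$ be the infimum of the exponents $a$ such that $d$-sparse parity is solvable in time $O(n^a)$ for every constant bias. Define $e_{\rm BN}(d)$ in the same way for exact structure learning with a given ordering, for all constants $\alpha$ and $\gamma$.

**Corollary 1.** *For every $d\ge1$,*
$$e(d)\le e(d+1)\le e_{\rm BN}(d)\le e(d)+1 .$$
*Moreover, all ordered networks can be learned to accuracy $\varepsilon$ in time $F(d,\alpha)\,\mathrm{poly}(n,1/\varepsilon)$ for some function $F$ if and only if $d$-sparse parity can be solved in time $F'(d)\,\mathrm{poly}(n,1/\beta)$ for some function $F'$.*

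*Proof.* The first inequality is immediate, and the second is Theorem 4. The third follows from the second statement of Theorem 3 by taking $r$ arbitrarily large. For the equivalence, use the first statement of Theorem 3 with $r=2$ in one direction, and Theorem 4 with accuracy $\beta/10$ in the other. □

The second family shows that no better choice of small conditioning sets could have given Theorem 2.

**Theorem 5.** *Let $d\ge2$ and $m=\lfloor n/(q+2)\rfloor-1$, where $d-1\le q<m$. Consider a randomized algorithm that knows the ordering and sees the distribution only through exact yes-or-no CI tests with at most $q$ conditioning variables. Suppose it finds the structure with probability at least $1/2$ on all faithful monotone networks with in-degree at most $d$, $\alpha=1/5$ and strengths at least $1/(3d)$. Then in the worst case it makes at least*
$$\tfrac12(m/q)^{d-1}-1$$
*tests. This holds even if tests may compare arbitrary sets of variables.*

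*Proof.* Build the following graph.

1. Take roots $A_1,\dots,A_m$.
2. For $l=1,\dots,q+1$, take a chain $C_{l,1}\to\dots\to C_{l,m}$ with arcs $A_j\to C_{l,j}$.
3. Take a chain $U_1\to\dots\to U_{q+1}$ with arcs $C_{l,m}\to U_l$.
4. Give a last node $Y$ the parent $U_{q+1}$ and a hidden set $P$ of $d-1$ roots as further parents.

This uses $(m+1)(q+2)\le n$ nodes. Any remaining nodes are isolated.

Start from the tables $\frac14+\frac1{2d}\sum_{p\in\Pi_i}x_p$. For a fixed graph, almost all tables are faithful [22]. A small perturbation therefore gives a network in the stated class, and the tests report d-separation. Recall that $S$ d-separates two sets exactly when it separates them in the moral graph of the smallest ancestral set containing all three [23].

If a test does not involve $Y$, its answer does not depend on $P$. Otherwise the ancestral set contains every non-isolated node. The moral graph is then a fixed graph $G$ together with a clique on $P\cup\{U_{q+1},Y\}$.

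The conditioning set $S$ misses one of the $q+1$ chains $C_l$ entirely. All roots outside $S$ therefore lie in one component of $G-S$. Whenever $P\not\subseteq S$, the clique just merges this component with the components of the nodes in $\{U_{q+1},Y\}\setminus S$. So each test has a default answer, shared by all $P\not\subseteq S$.

Fix the random choices of an algorithm that makes at most $\tau$ tests, and follow the default answers. At most $\tau\binom q{d-1}$ sets $P$ can depart from this path, and the output at its end is correct for at most one more. Averaging over a uniform $P$ gives
$$1+\tau\binom q{d-1}\ge\frac12\binom m{d-1}.$$
Finally, $\binom m{d-1}/\binom q{d-1}\ge(m/q)^{d-1}$. □

### 4.2 Comparison of the Algorithms

Table 1 collects the bounds. The networks of Theorem 5 are monotone, so *SRD* learns them in nearly quadratic time.

**Table 1.** Exact structure learning with a given ordering, for fixed $d$, $\alpha$ and $\gamma$

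| Method | Networks | Cost |
|---|---|---|
| *SCD* [1] | faithful | $O(n^2)$ tests, whose signal can be $e^{-\Omega(n)}$ |
| Any CI tests of order $q=o(\sqrt n)$ | faithful and monotone | $\Omega((n/q^2)^{d-1})$ tests |
| Exhaustive search | arbitrary | time $\tilde O(n^{d+1})$ |
| *SRD* | monotone | time $O(n^2\log n)$, $O(\log n)$ samples |
| *SRD-Parity* | arbitrary | time exponent at most $e(d)+1\le0.8d+O(1)$ |
| Any algorithm | arbitrary | time exponent at least $e(d+1)$ |

**Error Propagation Analysis.** In [1], a propagated error is a false arc caused by arcs missed earlier. *SRD* may miss arcs of strength at most $4\varepsilon$. On the event of probability $1-\zeta$ in Theorem 2, however, it reports no false arc, so no such error occurs.

The proof shows more. At node $i$, it uses only that $f_i$ is monotone and that the earlier grid tables are within $\delta_0$ of the truth. Their parent sets may be wrong, and $\delta_0$ depends on neither $n$ nor $\varepsilon$. A table can therefore be learned far more accurately than the tables used to learn it.

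This comes from subtracting the provisional table. Without that step, the bound in Theorem 1 would be proportional to $\delta$ instead of $\delta\rho$, and the guarantee would worsen by a constant factor at every node.

## 5 Conclusion and Future Work

The proposal of [1], to let the partially learned network guide the next tests, leads to a polynomial time algorithm on data when that network is used for reweighting. For monotone tables, this needs only the ordering, bounded in-degree and entries bounded away from 0 and 1. For arbitrary tables, the problem is equivalent to sparse noisy parity, and it can be solved faster than by exhaustive search. The following questions remain open.

- **Dependence on the in-degree:** The constant $K_d$ is doubly exponential, so Theorem 3 is useful only when $d$ is small relative to $n$. We do not know whether the factor $\alpha^{-O(d)}$ of Theorem 2 can be achieved for the reduction as well.
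- **The last factor of $n$:** Corollary 1 leaves a gap of at most one in the exponent. We do not know whether $e_{\rm BN}(d)=e(d+1)$.
- **Unknown ordering:** Both the weights and the backward sweep use the ordering. It is not clear how much of it is needed.
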